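# Learning Nash equilibrium by payoff-blind classification: the exponent is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each player of a finite game run a separate copy of a no-regret rule on every category of a classification rule. Assuming observed actions, private randomization and a public random signal, we construct random classification rules that depend neither on the payoffs nor on the no-regret rules. If all players adopt them, and the no-regret rules have square-root regret, then the expected gain from deviating in any given period $t$ is $O(t^{-1/4}\sqrt{\log t})$, with a constant polynomial in the size of the game. In the worst case over such rules the exponent $1/4$ is optimal, even when the payoffs are known. For classes that ignore current actions, the construction is compatible with the universal classwise conditional consistency of Noguchi (2003).

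## 1 Introduction

We determine, up to a logarithmic factor, how fast classification alone can bring arbitrary square-root-regret learners to Nash equilibrium. Each player keeps his own adaptive rule. The classification decides only which past observations that rule sees. It knows neither the payoffs nor the rule, but it may use past actions, private lotteries and a public signal. When all players follow our classification, the expected gain from a deviation falls below $\delta$ after about $\delta^{-4}$ periods, times a polynomial in the size of the game. No classification guarantees a smaller power of $1/\delta$.

Fudenberg and Levine (1999) introduce classification rules as a model of sophisticated learning. Noguchi (2003) combines them with the adaptive strategies of Hart and Mas-Colell (2001) and obtains a strong guarantee for one player against any opponent. Such guarantees do not settle what happens when sophisticated players meet. Fudenberg and Levine observe that cycles can persist, and argue that average play should resemble a correlated equilibrium.

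Nash convergence is known for specially prescribed behavior. Examples are regret testing (Foster and Young (2006), Germano and Lugosi (2007)), Bayesian learning with suitable priors (Noguchi (2015)), and responding to a common calibrated forecast (Kakade and Foster (2008), Foster and Hart (2018, 2021)). The forecasts in the last approach are also payoff-independent, but they are built on grids whose size is exponential in the number of actions.

The closest results for arbitrary no-regret learners use transfers. Zhang et al. (2024) steer such learners by payments when the game is known. Zhang, Lin, Chen and Sandholm (2025) use payments and signals when it is unknown, and approach an optimal correlated equilibrium with payments at a polynomial rate; see also Yorulmaz and Başar (2026). Without payments, Alanqary et al. (2026) learn a correlated equilibrium from agents who respond to recommendations. We use no payments, assume only a regret bound, and obtain approximate Nash equilibrium period by period.

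The idea is as follows. Blum and Mansour (2007) attach one learner to each action. We attach a large pool of categories to each action and sample it without replacement. The average behavior of a pool is then predictable for a while, however erratic its members are. Each player draws from the pools labeled by his estimated best responses. A category need not play its label, but having no regret, it earns nearly as much as its label would. Finally, rare trials with a new category reveal errors in the estimated payoffs. These are corrected by online inverse optimization, in the spirit of Gollapudi et al. (2021) and Sakaue et al. (2025).

Section 2 sets up the model. Section 3 states and proves the upper bound, the lower bound and a classwise version. Section 4 discusses their scope. Three auxiliary proofs are in the Appendix.

## 2 The Model

### 2.1 The game and notation

There are $I\ge2$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\le m$, and a payoff function $u_i:A\to[0,1]$, where $A:=\prod_iA_i$. Functions on $A$ are extended multilinearly to mixed actions. The game is repeated and action profiles are publicly observed. Let $H$ be the set of finite sequences of action profiles. Logarithms are natural unless a base is shown.

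It is known only that $u_i$ lies in a compact convex set $U_i\subset[0,1]^A$ of dimension at most $d$, where $d\ge1$ is an integer. Complete ignorance is the case $U_i=[0,1]^A$ and $d=|A|$.

The *gap* of player $i$ at a profile $x$ of mixed actions is
$$G_i(x_i,x_{-i}):=\max_{b\in A_i}u_i(b,x_{-i})-u_i(x_i,x_{-i}).$$
Put $G:=\sum_iG_i$. Then $x$ is a $\delta$-Nash equilibrium whenever $G(x)\le\delta$. Changing one player's mixed action at a time shows that every $\phi:A_{-i}\to[-1,1]$ satisfies
$$|\phi(x_{-i})-\phi(x'_{-i})|\le\sum_{j\ne i}\|x_j-x'_j\|_1.\tag{1}$$
The same bound holds for $G_i(p,\cdot)$, which is a maximum of such functions.

### 2.2 Adaptive rules

An *adaptive rule* is a map $f_i:H\to\Delta(A_i)$. The regret vector in period $s$ is $g_s[b]:=u_i(b,a_{-i,s})-u_i(a_s)$, for $b\in A_i$.

**Definition 1** *A nonincreasing function $\varepsilon_i$ on $(0,\infty)$ is a regret rate of $f_i$ if, against every opposing strategy $\rho:H\to\Delta(A_{-i})$ and for every integer $L\ge1$,*
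$$E\Big[\max_{0\le\ell\le L}\ \max_{b\in A_i}\sum_{s=1}^{\ell}g_s[b]\Big]\le L\,\varepsilon_i(L).$$
*We call $f_i$ a square-root rule if it has a regret rate $C/\sqrt L$.*

Hart and Mas-Colell (2001) study the rules $\Phi(\bar g)$, where $\bar g$ is the average of past regret vectors and $\Phi:\mathbb R^{A_i}\to\Delta(A_i)$ is a *stationary regret-based action*. This means that, for $z$ outside the nonpositive orthant, $\Phi(z)\cdot z>0$ and $\Phi(z)$ is positively proportional to the gradient $\partial P(z)$ of a $C^1$ potential $P$. Regret matching is the case in which $\Phi(z)$ is proportional to the positive part $z_+$. The following is a uniform version of their consistency result.

**Proposition** *Every stationary regret-based action has a regret rate that tends to zero. Regret matching has the rate $2\sqrt{m/L}$.*

**Proof.** Given in the Appendix. ■

### 2.3 Classification schemes

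Each player has a countable list of *categories*. Each period begins with an independent public signal, uniform on $[0,1]$. Player $i$ then privately draws a category from a lottery $\lambda_{i,t}$. The lottery is a function of past action profiles, the public signals so far, and his own earlier categories. The draws of different players are conditionally independent. We call this collection of functions a *classification scheme*.

The *record* $h^\gamma$ of a category $\gamma$ is the sequence of action profiles in the earlier periods in which it was drawn. Having drawn $\gamma$, the player uses $f_i(h^\gamma)$. Let $\mathcal F_t$ describe everything that precedes the private draws of period $t$, including all earlier categories. Given $\mathcal F_t$, the players act independently, with mixed actions
$$x_{i,t}:=\sum_\gamma\lambda_{i,t}(\gamma)f_i(h^\gamma).$$

A scheme is always chosen before the adaptive rules. It is *payoff-blind* if it depends on the sets $A_i$ and $U_i$ but not on the functions $u_i$. Once the signals and a player's private random numbers are fixed, his category is a function of the action history. Each realization of a scheme is therefore a classification rule in the sense of Fudenberg and Levine (1999), and it ignores the current action.

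We need one consequence of Definition 1. Suppose that $\gamma$ is unused at the start of a stretch of periods of bounded length, and is drawn at most $L$ times in it. Then, conditionally on the past at that start,
$$E\Big[\max_b\sum_{t:\ \gamma\text{ is drawn}}g_t[b]\Big]\le L\,\varepsilon_i(L).\tag{2}$$
To see this, extend the final record to length $L$ by letting $f_i$ play against a fixed action profile. At each step, given the record and the others' simultaneous actions, the player's action has the distribution prescribed by $f_i$. The extended record is thus distributed as a play of $f_i$ against some opposing strategy, and Definition 1 applies.

### 2.4 Classes

A *class* is a set $\beta\subset H$, so classes here ignore current actions. Period $t$ is $\beta$-active if the preceding history is in $\beta$. Let $n_T^\beta$ count the $\beta$-active periods up to $T$, and let $K_T^\beta$ count the categories that a given player uses in them. For a countable set $\Omega$ of classes, Noguchi (2003) requires the following along every infinite history and for every $\beta\in\Omega$.

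**(A1)** *From some date on, each category is used only in $\beta$-active periods or only in $\beta$-inactive periods.*

**(A2)** *If $n_T^\beta\to\infty$, then $K_T^\beta/n_T^\beta\to0$.*

Suppose also that the potential satisfies his condition (B1): $\partial P(z)\cdot z\ge P(z)$ outside the nonpositive orthant. His theorem then gives *universal classwise conditional consistency*. That is, against every opposing strategy, almost surely, every $\beta\in\Omega$ with $n_T^\beta\to\infty$ satisfies
$$\limsup_{T\to\infty}\frac1{n_T^\beta}\sum_\gamma\max_b\sum_{\substack{t\le T:\ \beta\text{ active},\\ \gamma\text{ used}}}g_t[b]\le0.$$
When categories and classes ignore current actions, his weights are equal across actions. Playing $\Phi$ at the current category's average regret then solves his eigenvector equation, so the theorem covers the strategies considered here.

## 3 The speed of convergence to Nash equilibrium

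### 3.1 Main results

**Theorem 1** *There is a payoff-blind scheme with the following property. Suppose that all players follow it, with any payoffs $u_i\in U_i$ and any adaptive rules. If $f_i$ has regret rate $\varepsilon_i$, then in every period $t$,*
$$E[G_i(x_t)]\le60\,m\,\varepsilon_i\!\left(\sqrt{\frac{t}{Id}}\right)+340\,I\,m^{3/2}\left(\frac{Id}{t}\right)^{1/4}\sqrt{\log(2t+1)}.$$
*Along every history, each player uses at most $1+8(3m+Id)\sqrt{t/(Id)}$ categories in the first $t$ periods.*

By the Proposition, the expected gap tends to zero for every profile of stationary regret-based actions. For square-root rules with constant $C$, each player's expected gap is at most $\delta$ once $t$ exceeds
$$Id\,(Cm+Im^{3/2})^4\,\delta^{-4},$$
up to an absolute constant and logarithmic factors. The scheme does not need to know $C$.

The next theorem shows that the exponent is optimal. It allows more powerful schemes than Theorem 1 uses.

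**Theorem 2** *There is a $3\times2$ game with the following property. Take any period $t$ and any scheme, even one that uses the payoffs and both players' earlier categories. Then there are adaptive rules with regret rate $3/\sqrt L$ for which*
$$E[G(x_t)]\ge\frac{1}{84\,t^{1/4}}.$$
*If $\lambda_{1,t}$ never gives positive probability to more than $K$ previously used categories, the rules can be chosen so that*
$$E[G(x_t)]\ge\frac1{28}\Big\lceil\min\{K,\sqrt t\}+7\log(t+1)\Big\rceil^{-1/2}.$$

The case $K=1$ shows that a polynomial worst-case rate requires private randomization. The second bound also shows that the rate $t^{-1/4+o(1)}$ requires $t^{1/2-o(1)}$ categories. Thus the growth of the number of categories in Theorem 1 is essentially minimal.

Finally, fast convergence can be obtained in countably many classes at once, however sparse they are.

**Theorem 3** *For every countable set $\Omega$ of classes $\beta\subset H$, there is a payoff-blind scheme all of whose realizations satisfy (A1) and (A2). If all players follow it with square-root rules, then almost surely every $\beta\in\Omega$ with $n_T^\beta\to\infty$ satisfies*
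$$\frac1{n_T^\beta}\sum_{t\le T:\ \beta\text{ active}}G(x_t)=O\Big((n_T^\beta)^{-1/4}\log^3n_T^\beta\Big).$$
*The implied constant is random and may depend on $\beta$.*

Regret matching is a square-root rule and satisfies (B1). Under this scheme it therefore has Noguchi's guarantee against arbitrary opponents, as well as the above guarantee in self-play.

### 3.2 The scheme

All estimates will come from one lemma. Its proof is the universal portfolio argument of Cover (1991), in the form given by Blum and Kalai (1999).

**Lemma 1** *Let $Q$ be a nonempty compact convex set of dimension at most $k$. Let $\ell_1,\ell_2,\ldots$ be affine functions on $Q$ with $\max_Q\ell_s-\min_Q\ell_s\le1/2$. There is an estimator that chooses $q_s\in Q$ from $\ell_1,\ldots,\ell_{s-1}$ such that, for every $q\in Q$ and every $S$,*
$$\sum_{s=1}^S(z_s-z_s^2)\le k\log(S+1)+1,\qquad z_s:=\ell_s(q)-\ell_s(q_s).$$

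**Proof.** Given in the Appendix. ■

We first describe a finite *block* with integer parameter $N\ge4$. Put
$$J:=IdN,\qquad\theta:=\sqrt{\frac{\log(J+1)}{N}}.$$

For each $b\in A_i$, player $i$ sets aside a *pool* of $3N$ new categories, labeled $b$. For each $i$, an estimator from Lemma 1 is started on $U_i$. Its current value is denoted by $\hat u_i$. The block consists of $J$ *epochs*, each with three parts.

**Reset.** All pool categories are declared *available*. They keep their records. To *draw by* $w\in\Delta(A_i)$ means to choose a label $b$ according to $w$, and then a uniformly random available category from pool $b$. That category is unavailable for the rest of the epoch.

For each $j$, a new estimator from Lemma 1 is started on $\Delta(A_j)^{A_j}$. We regard its value as a matrix $\hat M_j$, whose column $b$ estimates the behavior of pool $b$.

**Regular periods.** There are $N$ of these. In each of them, the players compute a profile $w_t$ such that, for all $i$,
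$$w_{i,t}\in\arg\max_{p\in\Delta(A_i)}\hat u_i(p,\hat x_{-i,t}),\qquad\text{where }\hat x_{j,t}:=\hat M_jw_{j,t}.\tag{3}$$
Such a profile exists: it is a Nash equilibrium of the finite game in which $i$ receives $\hat u_i\big(b_i,(\hat M_j\mathbf 1_{b_j})_{j\ne i}\big)$ at the pure profile $b$. Here $\mathbf 1_b$ is a unit vector. All players use the same fixed selection.

Each player $j$ draws by $w_{j,t}$. After the actions are observed, the estimator $\hat M_j$ is fed the function
$$M\mapsto\tfrac14(\mathbf 1_{a_{j,t}}-\hat x_{j,t})\cdot Mw_{j,t}.\tag{4}$$

**Audit.** With probability $\min\{\theta,1\}$, determined by the public signal, the epoch ends with an audit. A player $i$ and a regular period $\tau$ of this epoch are selected uniformly and independently, also by the signal. The audit lasts $N$ periods. Throughout it, player $i$ uses a single new category outside his pools, and each $j\ne i$ draws by $w_{j,\tau}$. Let $e$ be the empirical distribution of $i$'s actions in the audit. At its end, the estimator $\hat u_i$ is fed the function
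$$v\mapsto\tfrac14\big[v(e,\hat x_{-i,\tau})-v(w_{i,\tau},\hat x_{-i,\tau})\big].\tag{5}$$

Both (4) and (5) vary by at most $1/2$ on their domains, as Lemma 1 requires. For (4), this holds because a simplex has Euclidean diameter at most $\sqrt2$. An epoch has at most $2N$ periods, so each pool always has at least $N$ available categories. All estimates are functions of public information.

The infinite scheme starts new blocks at random dates. For $k\ge2$, let $\sigma_k$ be uniform on the integers in
$$D_k:=\big[Id\,4^{k-2},\ Id\,4^{k-1}\big).$$
These dates are read from the first public signal. Before $\sigma_2$, each player uses a single category. In periods $\sigma_k,\ldots,\sigma_{k+1}-1$, the players run a new block with $N=2^k$. A complete block would last at least $T_k:=Id\,4^k>\sigma_{k+1}$ periods, so no block ends too early.

### 3.3 Proof of Theorem 1

We analyze a complete block in three lemmas. The first says that the forecasts are accurate, whatever the adaptive rules are.

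**Lemma 2** *In every epoch:*

*(a) For each $j$, the average of $E\|x_{j,t}-\hat x_{j,t}\|_1$ over the regular periods is at most $8m^{3/2}\theta$.*

*(b) Conditionally on an audit of $i$, we have $E\|x_{j,t}-\hat x_{j,\tau}\|_1\le8m^{3/2}\theta$ for each $j\ne i$ and each period $t$ of the audit. The expectation includes the choice of $\tau$.*

**Proof.** Given in the Appendix. ■

The next lemma says that the estimated best responses cannot be much worse, in total, than the play of the audit categories.

**Lemma 3** *On every path, summing over the audits of player $i$ in a block,*
$$\sum G_i(w_{i,\tau},\hat x_{-i,\tau})\le2\sum G_i(e,\hat x_{-i,\tau})+11\,d\log(J+1).$$

**Proof.** Consider one audit. Let $\ell$ be the function (5), and write $\alpha:=G_i(w_{i,\tau},\hat x_{-i,\tau})$ and $\alpha':=G_i(e,\hat x_{-i,\tau})$. The estimate $\hat u_i$ has not changed since period $\tau$, so (3) gives $\ell(\hat u_i)\le0$. Hence
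$$\tfrac12\ge z:=\ell(u_i)-\ell(\hat u_i)\ge\ell(u_i)=\tfrac14(\alpha-\alpha').$$
The function $z-z^2$ is increasing for $z\le1/2$. Also $(\alpha-\alpha')^2\le\alpha+\alpha'$, because both numbers lie in $[0,1]$. Therefore
$$z-z^2\ge\tfrac14(\alpha-\alpha')-\tfrac1{16}(\alpha+\alpha')=\tfrac3{16}\alpha-\tfrac5{16}\alpha'.$$
There are at most $J$ audits. By Lemma 1 with $q=u_i$, the left sides sum to at most $2d\log(J+1)$. Multiplying by $16/3$ gives the claim. ■

**Lemma 4** *In a complete block,*
$$\frac1{JN}E\sum_tG_i(x_t)\le5m\,\varepsilon_i(N)+31\,I\,m^{3/2}\theta.$$

**Proof.** The left side is at most $2$, so we may assume $\theta\le1$. Put $\eta:=8Im^{3/2}\theta$. The expected number of audit periods is $\theta JN$.

*Step 1: Audit categories nearly best respond.* Fix an epoch and condition on its ending with an audit of $i$. Let $b^*$ be a best response to $\hat x_{-i,\tau}$ under $u_i$. Then
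$$G_i(e,\hat x_{-i,\tau})=\frac1N\sum_{t\text{ in the audit}}\big[u_i(b^*,\hat x_{-i,\tau})-u_i(a_{i,t},\hat x_{-i,\tau})\big].$$
By (1) and Lemma 2(b), replacing $\hat x_{-i,\tau}$ by $x_{-i,t}$ changes the expectation of each bracket by at most $\eta$. Actions are independent given $\mathcal F_t$, so the new bracket has the same expectation as $g_t[b^*]$. Applying (2) to the audit category gives
$$E\big[G_i(e,\hat x_{-i,\tau})\mid\text{audit of }i\big]\le\varepsilon_i(N)+\eta.$$

*Step 2: The labels nearly best respond.* Define
$$\Lambda:=\frac1{JN}E\sum_{t\text{ regular}}G_i(w_{i,t},\hat x_{-i,t}).$$
Each regular period is selected for an audit of $i$ with probability $\theta/(IN)$, independently of everything that precedes the selection. Taking expectations in Lemma 3 and using Step 1, we obtain
$$\frac{\theta J}{I}\Lambda\le\frac{2\theta J}{I}\big(\varepsilon_i(N)+\eta\big)+11\,d\log(J+1).$$
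Since $J=IdN$ and $\log(J+1)=\theta^2N$, this reads
$$\Lambda\le2\varepsilon_i(N)+2\eta+11\theta.$$
By (1) and Lemma 2(a), it follows that
$$\frac1{JN}E\sum_{t\text{ regular}}G_i(w_{i,t},x_{-i,t})\le2\varepsilon_i(N)+3\eta+11\theta.\tag{6}$$

*Step 3: The pools earn nearly as much as their labels.* When player $i$ draws from a pool, let $b_t$ be its label. He has at most $3mN$ pool categories, and each is drawn at most $J$ times. Applying (2) to each of them,
$$E\sum_{t:\ i\text{ draws from a pool}}g_t[b_t]\le3mNJ\,\varepsilon_i(J).$$
Removing the audit periods from this sum raises its expectation by at most $\theta JN$. In a regular period, $(b_t,a_{i,t})$ is independent of $a_{-i,t}$ given $\mathcal F_t$, so
$$E\big[g_t[b_t]\mid\mathcal F_t\big]=u_i(w_{i,t},x_{-i,t})-u_i(x_t).$$
As $J\ge N$, we conclude that
$$\frac1{JN}E\sum_{t\text{ regular}}\big[u_i(w_{i,t},x_{-i,t})-u_i(x_t)\big]\le3m\,\varepsilon_i(N)+\theta.\tag{7}$$

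*Step 4: Summation.* The summands of (6) and (7) add up to $G_i(x_t)$. The audit periods contribute at most a further $\theta$. The total is at most
$$(3m+2)\varepsilon_i(N)+(24Im^{3/2}+13)\theta,$$
and the claim follows because $I\ge2$. ■

**Proof of Theorem 1.** For $t<4Id$ the stated bound exceeds $1$. Otherwise $t\in D_k$ for some $k\ge3$, and period $t$ belongs to block $k-1$ or block $k$.

Imagine every block continued to its end. On its own clock, block $l$ is independent of the starting dates, because it uses new categories and new estimators. Moreover, $\sigma_l$ takes each value with probability at most $16/(3T_l)$. So the contribution of block $l$ to $E[G_i(x_t)]$ is at most $16/(3T_l)$ times player $i$'s expected total gap in that block. Since $T_l=JN$ for that block, this is at most $16/3$ times the bound in Lemma 4.

Both relevant blocks have $N\ge2^{k-1}>\sqrt{t/(Id)}$ and $J\le Id\,2^k\le2t$. Thus
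$$E[G_i(x_t)]\le\frac{32}3\left[5m\,\varepsilon_i\!\left(\sqrt{\frac t{Id}}\right)+31\,I\,m^{3/2}\left(\frac{Id}t\right)^{1/4}\sqrt{\log(2t+1)}\right],$$
which implies the first assertion.

Block $l$ uses at most $(3m+Id)2^l$ categories per player. If it has begun by period $t$, then $2^l\le4\sqrt{t/(Id)}$. Summing over $l$ and adding the initial category gives the second assertion. ■

### 3.4 Proof of Theorem 2

The proof rests on a conflict. A category with a short record may still make mistakes. Categories with long records are few, so their average may be hard to predict.

Let $A_1=\{1,-1,0\}$ and $A_2=\{1,-1\}$, with
$$u_1(a)=|a_1|,\qquad u_2(a)=\frac{1+a_1a_2}2.$$
Put
$$L_0:=\big\lceil\min\{K,\sqrt t\}+7\log(t+1)\big\rceil.$$
The value $K=t$ is admissible for every scheme, and $L_0\le9\sqrt t$ because $\log(t+1)\le\sqrt t$. So both assertions follow from the bound $1/(28\sqrt{L_0})$, which we now prove.

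*Step 1: The rules.* Player 2 uses regret matching, whose rate is at most $3/\sqrt L$. For each $h\in H$ of length $|h|\ge L_0$, let $\xi(h)$ be an independent fair sign. Put $\xi(h)=0$ for shorter $h$. Define
$$f_1(h)[0]:=\frac1{4\sqrt{|h|+1}},\qquad f_1(h)[\pm1]:=\frac{1-f_1(h)[0]}2\pm\frac{\xi(h)}4.$$
These are probabilities, and none exceeds $3/4$. Player 1's cumulative regret never exceeds the number of times he has played $0$. Over $L$ periods, the expectation of that number is at most $\sqrt L/2$. Hence $f_1$ has the required rate for every $\xi$.

*Step 2: Long records differ.* Call a category of player 1 *old* if its record before period $t$ has length at least $L_0$. Let $B\in\mathcal F_t$ be the event that no two old categories agree in their first $L_0$ actions of player 1.

Number the categories in order of first use, and consider a fixed pair. Whichever of the two makes its $s$-th move later repeats the other's $s$-th action with conditional probability at most $3/4$. These later moves occur at strictly increasing dates as $s$ increases. So the pair violates $B$ with probability at most $(3/4)^{L_0}$. Since $7\log(4/3)>2$,
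$$\Pr(B^c)\le\frac{t^2}2\Big(\frac34\Big)^{L_0}\le\frac12.$$

On $B$, the records of the old categories are distinct, and $f_1$ has not been applied to any of them in an earlier period. The likelihood of the observed past therefore does not involve their signs. Given $\mathcal F_t$, which does not include $\xi$, these signs remain independent and fair.

*Step 3: The gap.* Work on $B$ and condition on $\mathcal F_t$. If $\lambda_{1,t}$ gives probability at least $1/2$ to categories that are not old, then
$$G_1(x_t)=x_{1,t}[0]\ge\frac1{8\sqrt{L_0}}.$$

Otherwise it gives probability at least $1/2$ to a set of at most $\min\{K,t/L_0\}\le L_0$ old categories. Put
$$S:=\sum_{\gamma\text{ old}}\lambda_{1,t}(\gamma)\,\xi(h^\gamma).$$
Conditionally, $ES=0$, $ES^2\ge1/(4L_0)$ and $ES^4\le3(ES^2)^2$. Hölder's inequality gives
$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac1{2\sqrt{3L_0}}.$$
The mean of $a_1$ under $x_{1,t}$ is $S/2$. Let $y$ be the mean of $a_2$ under $x_{2,t}$, which is determined by $\mathcal F_t$. Then $G_2(x_t)=(|S|-yS)/4$, and its conditional expectation is at least $1/(14\sqrt{L_0})$.

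In both cases $E[G(x_t)\mid\mathcal F_t]\ge1/(14\sqrt{L_0})$ on $B$. Hence $E[G(x_t)]\ge1/(28\sqrt{L_0})$ on average over $\xi$, and so also for some fixed $\xi$. ■

### 3.5 Proof of Theorem 3

List the classes as $\beta_1,\beta_2,\ldots$, with repetitions if necessary. Give each binary word of length $k\ge0$ a capacity of $2^{4^{k+1}}$ periods. In each period, form the binary sequence whose $j$-th term indicates whether $\beta_j$ is active. Assign the period to the shortest prefix of this sequence that is not yet full. Each word $v$ runs its own copy of the scheme of Theorem 1 on its own periods, with its own categories.

Fix $j$ and write $n:=n_T^{\beta_j}$. Words shorter than $j$ receive at most a constant number $c_j$ of periods in total. Every other word receives only $\beta_j$-active periods or only inactive ones. This proves (A1).

Call a word *relevant* if its length is at least $j$ and it has received a $\beta_j$-active period by time $T$. A relevant word has received at most $n$ periods. If its length $k$ exceeds $j$, then its parent is relevant and full, so $2^{4^k}\le n$. Thus every relevant word satisfies
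$$4^{|v|}\le R:=\max\{4^j,\log_2n\},$$
and there are at most $2R$ such words. By Theorem 1, $K_T^{\beta_j}\le c_j+O(R\sqrt n)$. This proves (A2).

Now let all players follow the scheme with square-root rules. Give each word independent random numbers for its signals, draws and actions, indexed by its own clock. They determine an infinite play of the scheme of Theorem 1, with profiles $x_{v,s}$. The actual play is obtained by interleaving initial segments of these plays. Define
$$Z:=\sum_v4^{-|v|}\sum_{s\ge1}\frac{G(x_{v,s})}{s^{3/4}\log^2(s+1)}.$$
By Theorem 1, $EZ$ is at most a constant times
$$\sum_{k\ge0}2^{-k}\sum_{s\ge1}\frac{\sqrt{\log(2s+1)}}{s\log^2(s+1)}<\infty.$$
So $Z$ is finite almost surely. For every $j$ and $T$, the total gap in $\beta_j$-active periods is at most
$$Ic_j+RZ\,n^{3/4}\log^2(n+1).$$
Dividing by $n$ completes the proof. ■

## 4 Concluding Remarks

With unrestricted payoffs, $d=|A|$ is exponential in the number of players. Some exponential dependence is unavoidable, by the communication argument of Hart and Mansour (2010). With binary actions and regret matching, $t$ periods of a payoff-blind scheme can be simulated with public coins and $It$ bits, after which the players can announce their rounded mixed actions. Babichenko and Rubinstein (2022) prove that finding a $\delta$-Nash equilibrium of such games, for a small constant $\delta$, needs $2^{\Omega(I)}$ bits of randomized communication. By Markov's inequality, a small constant expected total gap therefore needs $2^{\Omega(I)}$ periods. Theorem 1 attains it in $2^I\operatorname{poly}(I)$ periods. If payoffs are known to be sums of pairwise interactions, then $d\le Im^2$ and our bound is polynomial in $I$.

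Our bounds count periods of play. The scheme solves an auxiliary game in each regular period, and we make no claim of computational efficiency.

Lemma 3 also applies when best responses can be requested directly. In each of $J\ge2$ rounds, take a Nash equilibrium $w$ of $(\hat u_i)_i$, and use in (5) a true best response $e$ to $w_{-i}$. A uniformly chosen round then has expected gap at most $11d\log(J+1)/J$ for each player. So polynomially many best-response queries suffice for a small expected gap in every finite game. For the stronger well-supported notion, Goldberg and Marmolejo-Cossío (2018) obtain polynomial bounds when one of two players has a bounded number of actions.

Three questions remain. A factor $\sqrt{\log t}$ separates Theorems 1 and 2. The lower bound is a worst case over square-root rules, so a scheme designed for regret matching alone might be faster. Finally, Theorem 3 does not cover classes that depend on the current action.

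## Appendix

**Proof of Lemma 1.** Let $\nu$ be the uniform probability measure on $Q$ within its affine hull. Define
$$W_s(v):=\prod_{r<s}\big(1+\ell_r(v)-\ell_r(q_r)\big),\qquad q_s:=\frac{\int vW_s(v)\,d\nu}{\int W_s\,d\nu}.$$
Every factor is at least $1/2$, so $q_s\in Q$. Since $\ell_s$ is affine, $\int W_{s+1}\,d\nu=\int W_s\,d\nu$. All these integrals therefore equal $1$.

Put $c:=1/(S+1)$. The set $(1-c)q+cQ\subset Q$ has measure at least $c^k$. Each factor of $W_{S+1}$ is affine and positive on $Q$, so on this set the $s$-th factor is at least $(1-c)(1+z_s)$. Hence
$$c^k(1-c)^S\prod_{s\le S}(1+z_s)\le1.$$
Take logarithms, and use $S\log(1-c)\ge-1$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. ■

**Proof of Lemma 2.** Fix an epoch and a player $j$.

*Step 1: The pools are nearly frozen.* Let column $b$ of $M_t$ be the average of $f_j(h^\gamma)$ over the categories of pool $b$ that are available at the start of period $t$. Let $M$ be this matrix at the start of the epoch. When $j$ draws by $w$, we have $x_{j,t}=M_tw$.

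The record of an available category has not changed during the epoch. Suppose that a draw is made from a pool with $r$ available categories and average $p$. If the chosen category has mixed action $q$, the column changes by $(p-q)/(r-1)$, and no other column changes. The choice is uniform and $r-1\ge N$. So the change has conditional mean zero, and its expected squared Euclidean norm is at most $1/N^2$.

Thus $M_t$ is a martingale within the epoch. Its increments are orthogonal and there are at most $2N$ of them, so
$$E\|M_t-M\|_F^2\le\frac2N,\tag{8}$$
where $\|\cdot\|_F$ is the Frobenius norm. The audit selection is independent of the preceding periods, so (8) also holds conditionally on that selection. Note that $\|(M_t-M)w\|_2\le\|M_t-M\|_F$ for every $w\in\Delta(A_j)$.

*Step 2: The initial matrix is learned.* In a regular period, put
$$y_t:=Mw_{j,t}-\hat x_{j,t},\qquad y'_t:=x_{j,t}-Mw_{j,t}.$$
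Apply Lemma 1 to the functions (4), with $q=M$. Then $z_t=\frac14(\mathbf 1_{a_{j,t}}-\hat x_{j,t})\cdot y_t$, so
$$z_t^2\le\tfrac18\|y_t\|_2^2,\qquad E[z_t\mid\mathcal F_t]=\tfrac14(y_t+y'_t)\cdot y_t.$$
Since $\frac14|y'_t\cdot y_t|\le\frac1{16}\|y_t\|_2^2+\frac14\|y'_t\|_2^2$, we get
$$E[z_t-z_t^2\mid\mathcal F_t]\ge\tfrac1{16}\|y_t\|_2^2-\tfrac14\|y'_t\|_2^2.$$
Sum over the $N$ regular periods. Lemma 1 with $k=m^2$, together with (8) and $N\ge4$, gives
$$\sum_tE\|y_t\|_2^2\le16m^2\log(N+1)+24\le36m^2\log(N+1).$$
By the Cauchy–Schwarz inequality,
$$\frac1N\sum_tE\|y_t\|_2\le6m\theta.\tag{9}$$

*Step 3: Conclusion.* In a regular period, $x_{j,t}-\hat x_{j,t}=(M_t-M)w_{j,t}+y_t$. In an audit of another player, $x_{j,t}-\hat x_{j,\tau}=(M_t-M)w_{j,\tau}+y_\tau$, where $\tau$ is uniform and independent of the regular periods. In both cases (8) and (9) bound the relevant mean Euclidean norm by $\sqrt{2/N}+6m\theta\le8m\theta$. The inequality $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$ gives (a) and (b). ■

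**Proof of the Proposition.**

*Step 1: General potentials.* By Lemma 2.3 of Hart and Mas-Colell (2001), the potential can be normalized so that $P\ge0$, with equality exactly on the nonpositive orthant; see Section 3.2 of Noguchi (2003). Its gradient then vanishes on that orthant. The player's action has distribution $\Phi(\bar g_\ell)$, so $\partial P(\bar g_\ell)\cdot g_{\ell+1}$ has conditional mean zero. Put $p_\ell:=EP(\bar g_\ell)$. Uniform continuity of $\partial P$ on $[-1,1]^{A_i}$ yields
$$p_{\ell+1}\le p_\ell-\frac{E[\bar g_\ell\cdot\partial P(\bar g_\ell)]-o_\ell}{\ell+1},$$
where $o_\ell\to0$ does not depend on the opposing strategy.

Given $\delta>0$, compactness provides $c\in(0,1]$ with $z\cdot\partial P(z)\ge c(P(z)-\delta)$ on this cube. Once $o_\ell\le c\delta$,
$$p_{\ell+1}-2\delta\le\Big(1-\frac c{\ell+1}\Big)(p_\ell-2\delta).$$
As $\delta$ is arbitrary, $p_\ell\to0$ uniformly over opposing strategies.

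Let $V_\ell:=\ell\max_b(\bar g_\ell[b])_+$. Compactness also gives $\max_b(z[b])_+\le\delta+C_\delta P(z)$ on the cube, for some constant $C_\delta$. Hence $EV_\ell=o(\ell)$ uniformly. Since $V_\ell$ changes by at most $1$ per period, every positive integer $k$ satisfies
$$\max_{\ell\le L}V_\ell\le\frac Lk+1+\sum_{r=1}^kV_{\lceil rL/k\rceil}.$$
It follows that $\sup_\rho E[\max_{\ell\le L}V_\ell]/L\to0$. The least nonincreasing majorant of this sequence is a regret rate tending to zero.

*Step 2: Regret matching.* Let $R_\ell:=\sum_{s\le\ell}g_s$. We have $\|(R_{\ell+1})_+\|_2\le\|(R_\ell)_++g_{\ell+1}\|_2$, and $(R_\ell)_+\cdot g_{\ell+1}$ has conditional mean zero. Hence $\|(R_\ell)_+\|_2^2+m(L-\ell)$, for $0\le\ell\le L$, is a nonnegative supermartingale starting at $mL$. The maximal inequality gives
$$\Pr\Big(\max_{\ell\le L}\|(R_\ell)_+\|_2\ge r\Big)\le\min\{1,mL/r^2\}.$$
Integrating over $r>0$ bounds the expected maximum by $2\sqrt{mL}$. ■
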